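\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\poly}{\mathit{poly}}
\DeclareMathOperator{\spec}{spec}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{The Query Complexity of Sparse Fourier Transforms on the Slice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far the Goldreich-Levin theorem for the slice extends beyond Boolean functions.
On the hypercube, a real-valued function with $s$ nonzero Fourier coefficients can be recovered from $O(sn)$ queries.
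We show that on the slice $\binom{[n]}{k}$, in the basis of Srinivasan and Filmus, the optimal number of queries for $s=2^r$ is $(n/r)^{(1+o(1))r}$, provided that $1\leq r\leq k\leq n/2$ and $r=o(n)$.
The lower bound uses only the values $-1$, $0$ and $1$.
In contrast, a $\{-1,1\}$-valued function with $s$ nonzero coefficients depends only on its last $3s^2$ coordinates, and it can be recovered from $\poly(s)$ queries if $3s^2\leq k\leq n/2$.
On the middle slice, we also give nearly matching query bounds for finding the large coefficients of a function with bounded $p$-th moment for fixed $p>2$, and an exponential lower bound for $p=2$.
\end{abstract}

\section{Introduction}

Many algorithms for functions on $\{0,1\}^n$ begin by locating the large Fourier coefficients.
The Goldreich-Levin theorem~\cite{GL89,KM93} does this with polynomially many queries (see~\cite{O14} for background).
The theorem is usually stated for Boolean functions, but on the hypercube this assumption can be dropped, and the resulting algorithms are known as sparse Fourier transforms.
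Call a function \emph{$s$-sparse} if it has at most $s$ nonzero Fourier coefficients.
Every $s$-sparse $f:\{0,1\}^n\to\R$ can be recovered from $O(sn)$ queries~\cite{AZKK19}, and polynomially many suffice even for deterministic non-adaptive algorithms~\cite{CI17}.

The slice $\binom{[n]}{k}$, which consists of the strings of length $n$ and Hamming weight $k$, has a Fourier transform of its own.
It is given by an orthonormal eigenbasis of the Johnson graph due to Srinivasan~\cite{S11} and Filmus~\cite{F16}.
From the full table of a function, the transform can be computed with $O(n)$ operations per entry~\cite{IN22}.
Rao~\cite{R21} described how it behaves under restrictions, and deduced a Goldreich-Levin theorem.
Write $N=\binom nk$.
Rao's algorithm queries a function $f:\binom{[n]}{k}\to\{-1,1\}$, runs in time $\poly(n,1/\tau)$, and with high probability finds a list $L$ satisfying
\begin{equation}\label{eq:gl}
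\left\{S: |\widehat f(S)|\geq\tau\sqrt N\right\}\ \subseteq\ L\ \subseteq\ \left\{S: |\widehat f(S)|\geq\tfrac{\tau}{2}\sqrt N\right\}.
\end{equation}

In this paper, we show that Rao's theorem cannot be improved to a polynomial-time sparse Fourier transform.
This is so even on the middle slice $k=n/2$, which usually behaves much like the hypercube.
The obstruction is the following example.

\begin{theorem}\label{thm:example}
Let $1\leq r\leq k\leq n/2$.
There are $\binom{\lfloor n/8\rfloor}{r}$ nonzero $2^r$-sparse functions $\binom{[n]}{k}\to\{-1,0,1\}$ with pairwise disjoint supports.
\end{theorem}

On the hypercube, such a family has at most $2^r$ members, since a nonzero $s$-sparse function is nonzero on at least a $1/s$ fraction of the points.
On the middle slice, the disjointness must come from cancellation, since every basis vector is nonzero at $0101\cdots01$.

Our main result is that this example determines the query complexity of sparse recovery.
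We write $\binom{n}{\leq r}=\sum_{i=0}^r\binom ni$.

\begin{theorem}\label{thm:main}
Let $1\leq r\leq k\leq n/2$ and $s=2^r$, and suppose that $f:\binom{[n]}{k}\to\R$ is $s$-sparse.
\begin{itemize}
\item Any randomized adaptive algorithm that decides whether $f=0$ needs at least $\frac13\binom{\lfloor n/8\rfloor}{r}$ queries, even if $f$ takes values in $\{-1,0,1\}$.
\item A deterministic algorithm computes $\widehat f$ with at most $(s+1)\binom{n}{\leq r}$ queries, in time $\poly(n,s)\binom{n}{\leq r}$.
\end{itemize}
\end{theorem}

Thus the complexity is $\Theta(n^r)$ for fixed $r$, and $(n/r)^{(1+o(1))r}$ whenever $r=o(n)$.
For non-adaptive algorithms and fixed $r<k$ it is $\Theta(n^{r+1})$ (Corollary~\ref{cor:nonadaptive}).

One may ask whether the example needs three values.
For small $s$ it does, because sparse Boolean functions on the slice are very rigid.

\begin{theorem}\label{thm:boolean}
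Every $s$-sparse function $f:\binom{[n]}{k}\to\{-1,1\}$ depends only on its last $3s^2$ coordinates.
If $3s^2\leq k\leq n/2$, then a randomized algorithm computes $\widehat f$ exactly with $O(s^4\log 2s)$ queries, in time $\poly(n,s)$.
\end{theorem}

The first statement has no counterpart on the hypercube, where the parity of all the coordinates is $1$-sparse.
It differs from the junta theorem of Filmus and Ihringer~\cite{FI19} in that it assumes nothing about the degree.

Finally, we drop sparsity and ask how large the values of $f$ may be if we only want the list in Eq.~\eqref{eq:gl}.
On the hypercube, $O(n/\tau^2)$ queries suffice as soon as $\E[f^2]\leq1$.
On the slice, the answer depends on which moment is bounded.

\begin{theorem}\label{thm:moments}
Let $k=n/2$ and $0<\tau\leq1$.
Consider the problem of finding a list satisfying Eq.~\eqref{eq:gl}, given query access to $f:\binom{[n]}{k}\to\R$ with $\E|f|^p\leq1$.
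\begin{itemize}
\item Fix $p>2$, and let $B=\min\{2^n,\tau^{-2p/(p-2)}\}$.
Then $O(nB)$ queries suffice, and for large $B$, at least $B\cdot2^{-O(\sqrt{\log B})}$ queries are necessary.
The constants depend only on $p$.
\item Let $p=2$ and $w=\lfloor n/64\rfloor$.
Then $2^w/3$ queries are necessary for every $\tau\leq1-e^{-w/18}$.
\end{itemize}
\end{theorem}

We know of no earlier query bounds for exact sparse recovery in this basis.
The closest results concern sparse polynomials over $\mathrm{GF}(2)$, for which Clausen, Dress, Grabmeier and Karpinski~\cite{CDGK91} and Roth and Benedek~\cite{RB91} proved bounds of the same shape as Theorem~\ref{thm:main}.
Our upper bound adapts their argument of repeatedly halving the number of terms.
Before Rao's work, Havl\'\i\v{c}ek, Strelchuk and Temme~\cite{HST19} gave a Kushilevitz-Mansour algorithm for the same basis, in the language of quantum Schur sampling.
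Their vectors need not be bounded, but they can draw samples with probability proportional to $f(x)^2$.
Theorem~\ref{thm:moments} shows that queries cannot replace such samples in general.

\subsection{Future Work}

We do not know whether $s$-sparse Boolean functions can be recovered from $\poly(n,s)$ queries when $3s^2>k$.
It is also natural to ask whether $3s^2$ can be replaced by $O(s)$ in Theorem~\ref{thm:boolean}.
This would be best possible, as the function $2x_{n-s+2}-1$ is $s$-sparse.

\section{Preliminaries}

We write $|z|$ for the Hamming weight of a string and $\circ$ for concatenation.
Inner products and $\|\cdot\|_2$ use the counting measure, $\E$ is the uniform average, and logarithms are to base $2$.
For $f:\binom{[n]}{k}\to\R$ and $z\in\{0,1\}^{n-t}$, the restriction $f_z:\binom{[t]}{k-|z|}\to\R$ is given by $f_z(x)=f(x\circ z)$.
Its domain may be empty.

A set $S$ is a \emph{ballot set} if $|S\cap[t]|\leq t/2$ for all $t$.
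Let $\cH_{n,k}$ be the family of ballot sets $S\subseteq[n]$ with $|S|\leq\min\{k,n-k\}$.
We denote the orthonormal basis of~\cite{S11,F16} by $\{\psi_S:S\in\cH_{n,k}\}$, with signs as in~\cite{R21}.
The slice on which $\psi_S$ lives will be clear from context, and $\psi_\emptyset$ is a positive constant.
Let $\widehat f(S)=\langle f,\psi_S\rangle$ for $S\in\cH_{n,k}$, and let $\widehat f(S)=0$ for every other set.
Define
\[
\spec(f)=\{S:\widehat f(S)\neq0\},\qquad \pi_t(K)=\{S\cap[t]:S\in K\}.
\]

The following theorem determines the basis by induction on $n$, and it is the only fact about the basis that our proofs need.

\begin{theorem}[{\cite[Theorem 4.2]{R21}}]\label{thm:rao}
Let $n\geq1$ and $f:\binom{[n]}{k}\to\R$.
Let $U\subseteq[n-1]$ be a ballot set for which $a=k-|U|$ and $b=n-k-|U|$ are nonnegative.
Then
\[
\widehat{f_0}(U)=\frac{\sqrt b\,\widehat f(U)-\sqrt a\,\widehat f(U\cup\{n\})}{\sqrt{a+b}},
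\qquad
\widehat{f_1}(U)=\frac{\sqrt a\,\widehat f(U)+\sqrt b\,\widehat f(U\cup\{n\})}{\sqrt{a+b}}.
\]
\end{theorem}

Here $a+b=n-2|U|\geq1$.
If $ab=0$, then $\widehat f(U\cup\{n\})=0$ and the statement reduces to the first identity of the cited theorem.
The two equations describe a rotation, so $\widehat f$ can be computed from $\widehat{f_0}$ and $\widehat{f_1}$.
By induction, or by~\cite[Theorem 1.1]{R21},
\begin{equation}\label{eq:spec}
\bigcup_{z\in\{0,1\}^{n-t}}\spec(f_z)=\pi_t(\spec(f)).
\end{equation}
In particular, restrictions of $s$-sparse functions are $s$-sparse.

Queries return exact values, and running times count arithmetic operations, comparisons and square roots.
Randomized algorithms must succeed with probability $2/3$ on every valid input.

\begin{claim}\label{claim:needle}
Let $f^1,\ldots,f^M$ have pairwise disjoint supports.
An algorithm that distinguishes each $f^i$ from the zero function makes at least $M/3$ queries.
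\end{claim}
\begin{proof}
Run a $q$-query algorithm on the zero function.
For some $i$, it queries the support of $f^i$ with probability at most $q/M$.
When it does not, it behaves identically on $f^i$.
Thus $q/M\geq1/3$.
\end{proof}

\section{A product formula for the basis}

In this section, we write the basis vectors in a form suited to our proofs.
The two claims are standard facts about Clebsch-Gordan coefficients (compare~\cite{HST19}), and we derive them from Theorem~\ref{thm:rao} to fix the notation.

For $S\in\cH_{n,k}$ and $t\in[n]$, let
\[
u_t(S)=\frac{\pm1}{t-2|S\cap[t-1]|},
\]
with the minus sign exactly when $t\in S$.
Note that $u_t(S)=1/t$ if and only if $S\cap[t]=\emptyset$.
For any binary string $z=x_{m+1}\cdots x_n$ and $m<t\leq n$, let $\xi_t=2x_t-1$ and $\delta_t=2k-n-\sum_{i>t}\xi_i$.
If $z$ is a suffix of a point $x$ of the slice, then $\delta_t$ is the number of ones minus the number of zeros in $x_1\cdots x_t$.
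Define
\begin{equation}\label{eq:mu}
\mu_S(z)=\prod_{t=m+1}^n\frac{1+\xi_t\delta_tu_t(S)}{2}.
\end{equation}

\begin{claim}\label{claim:product}
We have $\|(\psi_S)_z\|_2^2=\mu_S(z)$.
If this is nonzero, then $S\cap[m]\in\cH_{m,k-|z|}$ and
\[
(\psi_S)_z=(-1)^{|\{t\in S\,:\,t>m,\ x_t=0\}|}\sqrt{\mu_S(z)}\;\psi_{S\cap[m]}.
\]
\end{claim}
\begin{proof}
We use induction on the length of $z$, starting from the empty string.
Let $z=x_t\circ z'$.
If $\mu_S(z')=0$, then $\mu_S(z)=0$ and $\|(\psi_S)_z\|_2=0$.
Otherwise, apply Theorem~\ref{thm:rao} to $\psi_{S\cap[t]}$ with $U=S\cap[t-1]$.
Then $a-b=\delta_t$ and $a+b=1/|u_t(S)|$.
The restrictions to $x_t=0$ and $x_t=1$ are $\psi_U/\sqrt{a+b}$ multiplied by $\sqrt b$ and $\sqrt a$ if $t\notin S$, and by $-\sqrt a$ and $\sqrt b$ if $t\in S$.
In all four cases the coefficient of $\psi_U$ has the stated sign, and its square is $(1+\xi_t\delta_tu_t(S))/2$.
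\end{proof}

The case $m=0$ gives the value $\psi_S(x)$.

For $g:\binom{[m]}{j}\to\R$ and $h:\binom{[n-m]}{k-j}\to\R$, define $g\otimes h:\binom{[n]}{k}\to\R$ to be $g(x)h(y)$ at $x\circ y$ if $|x|=j$, and $0$ otherwise.

\begin{claim}\label{claim:tensor}
If $S\in\cH_{2m,m}$ has size $m$ and $T\in\cH_{n-2m,k-m}$, then $\psi_S\otimes\psi_T=\psi_V$, where $V=S\cup(2m+T)$.
\end{claim}
\begin{proof}
The set $V$ is in $\cH_{n,k}$.
We have $u_t(V)=u_t(S)$ for $t\leq2m$, and $u_{2m+t}(V)=u_t(T)$.
If $x\in\binom{[2m]}{m}$, then $\delta_{2m}=0$ at $x\circ y$, so Claim~\ref{claim:product} gives $\psi_V(x\circ y)=\psi_S(x)\psi_T(y)$.
The squares of these values already sum to $1$, and thus $\psi_V$ vanishes at all other points.
\end{proof}

\section{Sparse functions with disjoint supports}

In this section, we prove Theorem~\ref{thm:example}.
Together with Claim~\ref{claim:needle}, it gives the lower bound in Theorem~\ref{thm:main}.

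Call a function on $\binom{[n]}{k}$ \emph{top-level} if every set in its spectrum has size $k$.
By Claim~\ref{claim:tensor}, if $g$ is a top-level function on a middle slice, then for every $h$,
\begin{equation}\label{eq:mult}
|\spec(g\otimes h)|=|\spec(g)|\cdot|\spec(h)|.
\end{equation}

Let $\alpha=\sqrt2\,\psi_{\{2\}}$ on $\binom{[2]}{1}$, so that $\alpha(01)=1$ and $\alpha(10)=-1$.
For $x\in\binom{[6]}{3}$, let $w_i=x_{2i-1}+x_{2i}$.
Then $(w_1,w_2,w_3)$ is either $(1,1,1)$ or a permutation of $(0,1,2)$.
The points of the first kind form the support of $\alpha^{\otimes3}$, which is a multiple of $\psi_{\{2,4,6\}}$.
The points of the second kind form the support of the $\{-1,0,1\}$-valued function
\[
\varphi(x)=\tfrac12(w_2-w_1)(w_3-w_1)(w_3-w_2).
\]
The next claim shows that $\varphi$ has only two nonzero coefficients.
This is what makes the exponent in Theorem~\ref{thm:main} sharp.

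\begin{claim}\label{claim:phi}
$\varphi=2\sqrt2\,\psi_{\{3,5,6\}}+2\,\psi_{\{4,5,6\}}$.
\end{claim}
\begin{proof}
The sequences $(u_1,\ldots,u_6)$ for the two sets are
\[
\left(1,\tfrac12,-\tfrac13,\tfrac12,-\tfrac13,-\tfrac12\right)
\quad\text{and}\quad
\left(1,\tfrac12,\tfrac13,-\tfrac14,-\tfrac13,-\tfrac12\right).
\]
Claim~\ref{claim:product} gives the following values at the ten points with $x_1=0$.
\[
\begin{array}{l|c|r|r|r}
x&(\xi_t\delta_t)_{t=1}^6&6\sqrt2\,\psi_{\{3,5,6\}}&6\,\psi_{\{4,5,6\}}&3\varphi\\\hline
000111&(1,2,3,-2,-1,0)&0&3&3\\
001011&(1,2,-1,2,-1,0)&4&-1&3\\
001101,\ 001110&(1,2,-1,0,1,0)&-2&-1&-3\\
010011&(1,0,1,2,-1,0)&-2&-1&-3\\
011100&(1,0,1,2,-1,0)&2&1&3\\
010101,\ 010110&(1,0,1,0,1,0)&1&-1&0\\
011001,\ 011010&(1,0,1,0,1,0)&-1&1&0
\end{array}
\]
The last column is the sum of the two before it.
Complementing $x$ negates all three functions, which accounts for the other ten points.
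\end{proof}

For small $k$ we need a second construction.
Let $\zeta$ be the function with value $1$ on the one-point slice $\binom{[1]}{0}$.

\begin{claim}\label{claim:append}
Let $g:\binom{[t]}{d}\to\R$ be top-level and $s$-sparse, where $d\leq t/2$.
Then $g\otimes\zeta$ is top-level and $s$-sparse, and $g\otimes\alpha$ is top-level and $2s$-sparse.
\end{claim}
\begin{proof}
By Eq.~\eqref{eq:spec}, every set in either spectrum has the form $U\cup T$, with $U\in\spec(g)$ and $T\subseteq\{t+1,t+2\}$.
Its size is at most the weight of the slice.
Since $|U|=d$, this gives $T=\emptyset$ for $g\otimes\zeta$, and $|T|\leq1$ for $g\otimes\alpha$.

It remains to exclude $T=\emptyset$ for $g\otimes\alpha$.
Consider $\psi_U$ on $\binom{[t+2]}{d+1}$.
Two applications of Theorem~\ref{thm:rao} show that $(\psi_U)_{01}$ and $(\psi_U)_{10}$ both equal $\psi_U/\sqrt{t+2-2d}$.
Thus $\langle g\otimes\alpha,\psi_U\rangle=0$.
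\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $m=\lfloor n/8\rfloor$.
We define a function $f^R$ for each $R\subseteq[m]$ of size $r$.

\noindent\textbf{Case 1:} $k\geq3m$.
Let $g^i=\varphi$ for $i\in R$ and $g^i=\alpha^{\otimes3}$ for $i\notin R$, and let
\[
f^R=g^1\otimes\cdots\otimes g^m\otimes\mathbf 1,
\]
where $\mathbf 1$ is the constant function on $\binom{[n-6m]}{k-3m}$.
By Claim~\ref{claim:phi} and Eq.~\eqref{eq:mult}, $f^R$ is $2^r$-sparse.

\noindent\textbf{Case 2:} $k<3m$.
Let $g^i=\alpha$ for $i\in R$ and $g^i=\zeta\otimes\zeta$ for $i\notin R$, and let
\[
f^R=\alpha^{\otimes(k-r)}\otimes g^1\otimes\cdots\otimes g^m\otimes\zeta^{\otimes(n-2(k-r)-2m)}.
\]
The last exponent is nonnegative since $2k+2m\leq8m\leq n$.
The first factor is top-level and $1$-sparse by Claim~\ref{claim:tensor}, so $f^R$ is $2^r$-sparse by Claim~\ref{claim:append}.

In both cases, $f^R$ is nonzero and takes values in $\{-1,0,1\}$.
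The two choices for $g^i$ have disjoint supports, so any point in the support of $f^R$ determines $R$.
\end{proof}

\section{A sparse Fourier transform for the slice}

In this section, we prove the upper bound in Theorem~\ref{thm:main}.
The \emph{majority bit} of $\binom{[n]}{k}$ is $c=0$ if $k\leq n/2$, and $c=1$ otherwise.
The following claim says that hiding a coefficient from $f_c$ costs two coefficients of $f$.

\begin{claim}\label{claim:double}
If $U\in\spec(f_{1-c})\setminus\spec(f_c)$, then both $U$ and $U\cup\{n\}$ are in $\spec(f)$.
\end{claim}
\begin{proof}
Suppose that $c=0$.
In Theorem~\ref{thm:rao}, we have $a\geq1$ because $U\in\cH_{n-1,k-1}$, and $b\geq a$.
As $\widehat{f_0}(U)=0$, we get $\sqrt b\,\widehat f(U)=\sqrt a\,\widehat f(U\cup\{n\})$.
If one of these two coefficients were zero, both would be, contradicting $\widehat{f_1}(U)\neq0$.
The case $c=1$ is the same, with $a\geq b\geq1$.
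\end{proof}

Call $t$ a \emph{minority position} of $x$ if $x_t$ is not the majority bit of the slice containing $x_1\cdots x_t$.
Reading from right to left, one can reconstruct a point of $\binom{[n]}{k}$ from its minority positions.
Thus the set $X_r$ of points with at most $r$ minority positions has size at most $\binom{n}{\leq r}$.
We order the slice by letting $x$ precede $x'$ if the last position where they differ is a minority position of $x'$.

\begin{claim}\label{claim:first}
If $f$ is nonzero and $2^r$-sparse, then the first point $x$ of its support lies in $X_r$.
\end{claim}
\begin{proof}
Let $g^t=f_{x_{t+1}\cdots x_n}$.
Then $|\spec(g^0)|=1$, and $|\spec(g^t)|\geq|\spec(g^{t-1})|$ by Eq.~\eqref{eq:spec}.
If $t$ is a minority position, then the restriction of $g^t$ to its majority bit is zero, because it involves only points preceding $x$.
In this case, $|\spec(g^t)|\geq2|\spec(g^{t-1})|$ by Claim~\ref{claim:double}.
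Since $g^n=f$, this happens at most $r$ times.
\end{proof}

Next, we recover $f$ when its spectrum lies in a known family.

\begin{claim}\label{claim:interp}
Given $K\supseteq\spec(f)$, one can compute $\widehat f$ with at most $|K|$ queries, in time $\poly(n,|K|)$.
\end{claim}
\begin{proof}
Discard the members of $K$ outside $\cH_{n,k}$.
The cases $K=\emptyset$ and $n=0$ are immediate.
Otherwise, let $D$ be the family of $U\subseteq[n-1]$ for which both $U$ and $U\cup\{n\}$ are in $K$.

First compute $\widehat{f_c}$ recursively, using $\pi_{n-1}(K)$.
Suppose that $S\in K$ and $U=S\setminus\{n\}\notin D$.
Then $\widehat{f_c}(U)$ is a known multiple of $\widehat f(S)$.
The multiplier is nonzero by Claim~\ref{claim:double} applied to $\psi_S$, so we learn $\widehat f(S)$.
Subtract all such terms $\widehat f(S)\psi_S$ from $f$, and call the result $g$.
By Claim~\ref{claim:product}, we can evaluate $g$ efficiently with one query to $f$.
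We know $\widehat{g_c}$, and $\spec(g_{1-c})\subseteq D$, so a second recursive call gives $\widehat g$ and hence $\widehat f$.

The number of queries is at most $|\pi_{n-1}(K)|+|D|=|K|$.
For the same reason, each level of the recursion has at most $|K|$ calls with a nonempty family, which gives the time bound.
\end{proof}

The following procedure allows a few sets outside of $K$.

\medskip
\begin{algorithm}[H]
\If{$n=0$, $j=0$, or the domain of $f$ is empty}{
Compute $\widehat f$ directly, or by Claim~\ref{claim:interp} if $j=0$, and return it\;
}
$\widehat{f_c}\gets\textsc{Recover}(f_c,\ \pi_{n-1}(K),\ j)$\;
$\widehat{f_{1-c}}\gets\textsc{Recover}(f_{1-c},\ \pi_{n-1}(K)\cup\spec(f_c),\ j-1)$\;
Compute $\widehat f$ by Theorem~\ref{thm:rao}, and return it\;
\caption{$\textsc{Recover}(f,K,j)$}
\end{algorithm}

\begin{claim}\label{claim:recover}
Suppose that $|\spec(f)\setminus K|<2^j$ and $|\spec(f)\cup K|\leq s$.
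Then $\textsc{Recover}(f,K,j)$ computes $\widehat f$ with at most $s\binom{n}{\leq j}$ queries, in time $\poly(n,s)\binom{n}{\leq j}$.
\end{claim}
\begin{proof}
The base cases are clear.
By Eq.~\eqref{eq:spec}, the first recursive call satisfies both hypotheses, and the second call satisfies the hypothesis involving $s$.
By Claim~\ref{claim:double}, each member of $\spec(f_{1-c})$ outside $\pi_{n-1}(K)\cup\spec(f_c)$ accounts for two members of $\spec(f)\setminus K$.
There are therefore fewer than $2^{j-1}$ such members, as required.
The bounds follow by induction from $\binom{n-1}{\leq j}+\binom{n-1}{\leq j-1}=\binom{n}{\leq j}$.
\end{proof}

Calling $\textsc{Recover}(f,\emptyset,r+1)$ would give a bound that is too large by a factor of about $n$.
We avoid this by first finding a point of the support.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Query every point of $X_r$.
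By Claim~\ref{claim:first}, we either learn that $f=0$ or find the first point $x$ of its support.
Let $g^t=f_{x_{t+1}\cdots x_n}$.
We know $g^0$, and we compute the transforms of $g^1,\ldots,g^n=f$ in turn.

One restriction of $g^t$ to its last coordinate is $g^{t-1}$, and we need the transform of the other one, $h$.
If $t$ is a minority position of $x$, then $h=0$.
Otherwise, let $K=\spec(g^{t-1})$, which is nonempty.
By Eq.~\eqref{eq:spec} and Claim~\ref{claim:double},
\[
|K|+2|\spec(h)\setminus K|\leq|\spec(g^t)|\leq2^r.
\]
Thus $|\spec(h)\setminus K|<2^{r-1}$ and $|\spec(h)\cup K|\leq s$, so $\textsc{Recover}(h,K,r-1)$ computes $\widehat h$.
The total number of queries is at most
\[
\binom{n}{\leq r}+s\sum_{t=1}^n\binom{t-1}{\leq r-1}\leq(s+1)\binom{n}{\leq r},
\]
and the running time is bounded in the same way.
\end{proof}

\begin{corollary}\label{cor:nonadaptive}
Let $0\leq r<k\leq n/2$.
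The number of non-adaptive queries needed to recover a $2^r$-sparse function on $\binom{[n]}{k}$ lies between $\frac13\binom{\lfloor n/8\rfloor}{r+1}$ and $\binom{n}{\leq r+1}$.
\end{corollary}
\begin{proof}
A function is $2^{r+1}$-sparse exactly when it is a difference of two $2^r$-sparse functions.
By Claim~\ref{claim:first}, the values on $X_{r+1}$ therefore determine a $2^r$-sparse function.
Conversely, write each function from Theorem~\ref{thm:example}, with $r+1$ in place of $r$, as such a difference $g-h$.
To tell $g$ from $h$, the query set must meet the support of $g-h$ with probability at least $1/3$.
These supports are disjoint, and the distribution of the query set does not depend on the input.
\end{proof}

\section{Sparse Boolean functions on the slice}

In this section, we prove Theorem~\ref{thm:boolean}.
The idea is that the norm of every restriction of a Boolean function is known in advance.
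If no cancellation occurs, this forces $\mu_\emptyset$ to be a mixture of few of the $\mu_S$, and we show that such mixtures are trivial.

\begin{definition}
A function $f:\binom{[n]}{k}\to\R$ is \emph{$\ell$-separated} if $n\geq\ell$ and the map $S\mapsto S\cap[n-\ell]$ is injective on $\spec(f)$.
\end{definition}

Throughout the section, $f$ is $s$-sparse and takes values in $\{-1,1\}$.
Let $\lambda_S=\widehat f(S)^2/N$, so that $\sum_S\lambda_S=1$.
Suppose that $f$ is $\ell$-separated, and let $z$ be any string of length $i\leq\ell$.
By Claim~\ref{claim:product}, the terms of $f$ restrict to multiples of distinct basis vectors.
Thus $f_z$ is $(\ell-i)$-separated, and its spectrum consists of the distinct sets $S\cap[n-i]$ with $S\in\spec(f)$ and $\mu_S(z)>0$.
Moreover, $|f|=\sqrt N\psi_\emptyset$ gives $\|f_z\|_2^2=N\mu_\emptyset(z)$, and so Parseval's identity yields
\begin{equation}\label{eq:mixture}
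\mu_\emptyset(z)=\sum_{S\in\spec(f)}\lambda_S\,\mu_S(z).
\end{equation}

We start with slices that are not too close to the middle.
The dimension count in the proof is the familiar one for pairwise independent sample spaces (see~\cite{ABI86}).

\begin{claim}\label{claim:far}
If $f$ is $s$-separated and $|2k-n|\geq s$, then $f$ is constant.
\end{claim}
\begin{proof}
For $|\delta|\geq j$, we first show that the $2^j$ polynomials
\[
\prod_{i=1}^j\bigl(1+\sigma_i(\delta-\sigma_1-\cdots-\sigma_{i-1})\,y_i\bigr),\qquad\sigma\in\{-1,1\}^j,
\]
span all multilinear polynomials in $y_1,\ldots,y_j$.
This is clear for $j=0$.
For $j\geq1$ we have $|\delta\pm1|\geq j-1$, so by induction the span contains $(1+\delta y_1)P$ and $(1-\delta y_1)P$ for every multilinear $P(y_2,\ldots,y_j)$.
As $\delta\neq0$, it contains $P$ and $y_1P$.

Take $\delta=2k-n$ and $j=s$.
By Eqs.~\eqref{eq:mu} and~\eqref{eq:mixture}, the identity
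\[
\sum_{S\in\spec(f)}\lambda_S\,P\bigl(u_n(S),\ldots,u_{n-s+1}(S)\bigr)=P\left(\tfrac1n,\ldots,\tfrac1{n-s+1}\right)
\]
holds for each of the polynomials above, and hence for every multilinear $P$.
Let $v_t(S)=u_t(S)-1/t$ for $n-s<t\leq n$.
It follows that
\[
\sum_S\lambda_Sv_t(S)=0\qquad\text{and}\qquad\sum_S\lambda_Sv_t(S)v_{t'}(S)=0\quad(t\neq t').
\]
The $v_t$ and the constant function $1$ are thus $s+1$ pairwise orthogonal functions on $\spec(f)$, with respect to the positive weights $\lambda_S$.
Since $|\spec(f)|\leq s$, some $v_t$ vanishes on $\spec(f)$.

For this $t$, every $S\in\spec(f)$ is disjoint from $[t]\supseteq[n-s]$.
By separation, $\spec(f)$ consists of a single set $S$.
The first of the two relations now gives $v_n(S)=0$, that is, $S=\emptyset$.
\end{proof}

\begin{claim}\label{claim:near}
If $f$ is $2s$-separated, then $\spec(f)$ contains a set disjoint from $[n-s]$.
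If in addition $\emptyset\in\spec(f)$, then $f$ is constant.
\end{claim}
\begin{proof}
Let $c$ be the majority bit, and let $z$ consist of $i=\min\{k,n-k,s\}$ copies of $1-c$.
If $i<s$, then the domain of $f_z$ is a single point.
If $i=s$, then $f_z$ is an $s$-separated function on a nonempty slice $\binom{[n']}{k'}$ with $|2k'-n'|=|2k-n|+s$, and Claim~\ref{claim:far} applies.
In either case, $\spec(f_z)=\{\emptyset\}$.

Hence exactly one $S\in\spec(f)$ has $\mu_S(z)>0$, and this set is disjoint from $[n-i]\supseteq[n-s]$.
If $\emptyset\in\spec(f)$, then $S=\emptyset$ because $\mu_\emptyset(z)>0$, and Eq.~\eqref{eq:mixture} gives $\lambda_\emptyset=1$.
\end{proof}

\begin{claim}\label{claim:window}
If $f$ is $3s$-separated, then it depends only on its last $s$ coordinates.
\end{claim}
\begin{proof}
By Claim~\ref{claim:near}, some $S^*\in\spec(f)$ is disjoint from $[n-s]$.
Let $z\in\{0,1\}^s$ be such that $f_z$ has a nonempty domain.
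Then $f_z$ is $2s$-separated, so its spectrum contains a set $U$ disjoint from $[n-2s]$.
Write $U=S\cap[n-s]$ with $S\in\spec(f)$.
Both $S$ and $S^*$ are disjoint from $[n-3s]$, so $S=S^*$ and $U=\emptyset$.
By Claim~\ref{claim:near}, $f_z$ is constant.
\end{proof}

The algorithm below builds the spectrum one coordinate at a time, as in~\cite{KM93,R21}.
It uses interpolation in place of estimation, as Wendler et al.~\cite{WASKP21} do for set functions.

\begin{proof}[Proof of Theorem~\ref{thm:boolean}]
Let $\ell=3s^2$, and assume that $n>\ell$, since otherwise there is nothing to prove.
The size of $\pi_t(\spec(f))$ is nondecreasing in $t$ and lies between $1$ and $s$.
Split the last $\ell$ coordinates into $s$ intervals of length $3s$.
For one of them, say $(t-3s,t]$, we have $|\pi_{t-3s}(\spec(f))|=|\pi_t(\spec(f))|$.
By Eq.~\eqref{eq:spec}, $f_z$ is then $3s$-separated for every $z\in\{0,1\}^{n-t}$.
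By Claim~\ref{claim:window}, $f$ depends only on the coordinates after $t-s$, which proves the first statement.

Now let $\ell\leq k\leq n/2$, and write $L_t=\pi_t(\spec(f))$.
By the first statement and Eq.~\eqref{eq:spec}, $L_{n-\ell}=\{\emptyset\}$.
For $t\geq n-\ell$ and $U\in L_t$, let $e_t(U)$ be the number of $S\in\spec(f)$ with $S\cap[t]=U$.
We show by downward induction on $t$ that for uniform $z\in\{0,1\}^{n-t}$,
\begin{equation}\label{eq:visible}
\Pr_z\left[\widehat{f_z}(U)\neq0\right]\geq\frac1{e_t(U)}\geq\frac1s.
\end{equation}
This is trivial for $t=n$.
Assume it for some $t>n-\ell$, let $U\in L_{t-1}$, and apply Theorem~\ref{thm:rao} to $f_z$ for $z\in\{0,1\}^{n-t}$.
As $|U|+n-t<\ell\leq k\leq n-k$, both $a$ and $b$ are positive.
If only one of $U$ and $U\cup\{t\}$ is in $L_t$, call it $V$.
Then $e_t(V)=e_{t-1}(U)$, and $\widehat{f_z}(V)\neq0$ implies that $\widehat{f_{0\circ z}}(U)$ and $\widehat{f_{1\circ z}}(U)$ are both nonzero.
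If both sets are in $L_t$, let $V$ be one with $e_t(V)\leq e_{t-1}(U)/2$.
Then $\widehat{f_z}(V)\neq0$ implies that at least one of these two coefficients is nonzero.
In both cases Eq.~\eqref{eq:visible} follows for $t-1$.

The algorithm computes $L_{n-\ell+1},\ldots,L_n$ in order.
Given $L_{t-1}$, let $K$ consist of the sets $U$ and $U\cup\{t\}$ for $U\in L_{t-1}$.
Draw $\lceil s\ln(9s^3)\rceil$ uniform strings $z\in\{0,1\}^{n-t}$, compute each $\widehat{f_z}$ from $|K|\leq2s$ queries by Claim~\ref{claim:interp}, and take the union of the spectra.
We abort if the union has more than $s$ members.
By Eq.~\eqref{eq:visible}, the probability of ever missing a member of some $L_t$ is at most $\ell s/(9s^3)=1/3$.
The last step computes $\widehat f$, and the total number of queries is $O(s^4\log 2s)$.
\end{proof}

\section{The Goldreich-Levin problem for unbounded functions}

In this section, we prove Theorem~\ref{thm:moments}.
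Throughout, $k=n/2$.
The only valid list for the zero function is empty.
By Claim~\ref{claim:needle}, a lower bound therefore follows from a family of functions with disjoint supports, each having $\E|f|^p\leq1$ and a coefficient of size at least $\tau\sqrt N$.

\begin{proof}[Proof of the upper bound for $p>2$]
The whole function can be read with at most $2^n$ queries, so it is enough to prove the bound $O(n\tau^{-2p/(p-2)})$.
Let $M=(8/\tau)^{2/(p-2)}$, and obtain $g$ from $f$ by replacing all values outside $[-M,M]$ by $0$.
Then $\E[(f-g)^2]\leq M^{2-p}=(\tau/8)^2$, so $|\widehat f(S)-\widehat g(S)|\leq\tau\sqrt N/8$ for all $S$.

For uniform $x$, the random variable $\sqrt N\,g(x)\psi_S(x)$ has mean $\widehat g(S)/\sqrt N$ and variance at most $M^2$.
Take the median of $O(n)$ averages of $O(M^2/\tau^2)$ samples each, using the same samples for all $S$.
By Chebyshev's inequality, a Chernoff bound and a union bound, with probability at least $2/3$ all $N\leq2^n$ means are estimated to within $\tau/9$.
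Output the sets whose estimate has absolute value at least $3\tau/4$.
The number of queries is $O(nM^2/\tau^2)=O(n\tau^{-2p/(p-2)})$.
\end{proof}

This argument bounds only the number of queries, and not the running time.
On the hypercube the characters have constant absolute value, so no truncation is needed, and one gets the bound $O(n/\tau^2)$ quoted in the introduction.
On the slice the loss from truncation is unavoidable, because many basis vectors have a large entry.

\begin{proof}[Proof of the lower bound for $p>2$]
Let $\theta=1/2-1/p$, so that $B^{-\theta}\geq\tau$, and let
\[
m=\left\lfloor\tfrac12\log B-\tfrac1\theta\sqrt{\log B}\right\rfloor,\qquad j=\lceil\sqrt m\rceil.
\]
For large $B$ we have $2\leq m\leq n/2$.
Consider the strings $x=0^j\circ y\circ1^j$, where $y\in\binom{[2m-2j]}{m-j}$ has no prefix with more ones than zeros.
Their number is the Catalan number $C_{m-j}\geq4^{m-j}/(2m+1)^2\geq B\cdot2^{-O(\sqrt{\log B})}$.

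Fix such an $x$, and let $S=\{t:x_t=1\}$, a ballot set of size $m$.
In the product $\mu_S(x)$, the factor for $t\notin S$ equals $1$.
The factor for $t\in S$ equals $h/(h+1)$, where $h$ is the excess of zeros over ones in $x_1\cdots x_{t-1}$.
For the ones inside $y$ we have $h>j$, so each of these factors is at least $e^{-1/j}$.
The last $j$ factors multiply to $1/(j+1)$.
Thus, on $\binom{[2m]}{m}$,
\[
\psi_S(x)\geq\left(\frac{e^{-m/j}}{j+1}\right)^{1/2}\geq e^{-\sqrt m}.
\]

The points of $\binom{[n]}{n/2}$ that begin with $x$ form a fraction $\eta=\binom{n-2m}{n/2-m}/N$ of the slice, and $\eta\geq4^{-m}$ because $\binom{2i}{i}\leq4\binom{2i-2}{i-1}$.
Let $f^x$ equal $\eta^{-1/p}$ on these points and $0$ elsewhere.
The functions $f^x$ have disjoint supports and $\E|f^x|^p=1$.
By Claim~\ref{claim:tensor} with $T=\emptyset$,
\[
\frac{\widehat{f^x}(S)}{\sqrt N}=\eta^{\theta}\psi_S(x)\geq4^{-m\theta}e^{-\sqrt m}\geq B^{-\theta}\,4^{\sqrt{\log B}}e^{-\sqrt m}\geq\tau,
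\]
as desired.
\end{proof}

Finally, we treat $p=2$.
Here each hard function is exponentially close to a multiple of a single basis vector.

\begin{proof}[Proof of the lower bound for $p=2$]
A word in $[16]^w$ agrees in more than $w/2$ positions with at most $2^w16^{w/2}=8^w$ words.
We can therefore greedily choose $2^w$ words, any two of which agree in at most $w/2$ positions.
Viewing words as subsets of $[w]\times[16]$, we get $2^w$ sets $R\subseteq[16w]$ of size $w$ whose pairwise intersections have size at most $w/2$.

On $\binom{[4]}{2}$, Claim~\ref{claim:product} shows that $\psi_{\{2,4\}}$ vanishes at $0011$ and $1100$, while $\psi_{\{3,4\}}^2$ equals $1/3$ at each of these points.
Split the first $64w$ coordinates into $16w$ blocks of length $4$.
Let $\psi^R$ be the tensor product with $\psi_{\{3,4\}}$ on the blocks in $R$, $\psi_{\{2,4\}}$ on the other blocks, and $\psi_\emptyset$ on the remaining coordinates.
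By Claim~\ref{claim:tensor}, $\psi^R$ is a basis vector.

Let $Y(x)$ be the set of blocks on which $x$ equals $0011$ or $1100$, and let
\[
A_R=\{x: Y(x)\subseteq R\text{ and }|Y(x)|>w/2\}.
\]
The sets $A_R$ are pairwise disjoint.
If $x$ is drawn with probability $\psi^R(x)^2$, then $Y(x)$ is a subset of $R$ containing each element independently with probability $2/3$.
By Hoeffding's inequality, $x\in A_R$ with probability at least $1-e^{-w/18}$.

Let $f^R$ equal $\sqrt N\,\psi^R$ on $A_R$ and $0$ elsewhere.
Then $\E[(f^R)^2]\leq1$ and $\langle f^R,\psi^R\rangle\geq(1-e^{-w/18})\sqrt N\geq\tau\sqrt N$.
Claim~\ref{claim:needle} completes the proof.
\end{proof}

\end{document}
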